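\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Competitive Multi-Step Control of Friedkin--Johnsen Networks:
Universal Stabilizing Horizons and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far ahead competing players must plan so that a
Friedkin--Johnsen network is stable whoever the players are. The players
have unconstrained actions and quadratic tracking costs without terminal
terms, and they repeatedly apply the first move of an open-loop Nash
equilibrium. A horizon is universal if it gives a Schur-stable loop for
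every stabilizable, possibly signed, influence matrix and all positive
penalties. One explicit index $\kappa$ of the network governs the answer.
No horizon below $\kappa$ is universal, every horizon of at least
$150\kappa\log_2^2(4\kappa)$ is universal, and the squared logarithm is
necessary for some networks. On a DeGroot network, every horizon is
universal if the weights are doubly stochastic, and none is otherwise.
For $n\geq2$ agents with stubbornness at least $\theta\in(0,1/2]$, the
worst-case required horizon has exact order $\sqrt n/\theta$.
\end{abstract}

\section{Introduction}

In the Friedkin--Johnsen (FJ) model \cite{FJ}, agents combine DeGroot
averaging \cite{DeGroot} with loyalty to their initial opinions. Gentil
and Bhaya \cite{GB} let several external players steer such a network
toward conflicting goals, each looking one step ahead; a sparse version
appears in \cite{GB2}. They show that the interaction is a potential game
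and give a stability test for large penalties. They also exhibit a network
that a myopic player destabilizes at every penalty, and they leave
multi-step actions open.

For a fixed stabilizable plant and positive definite weights, a long
enough horizon stabilizes a linear-quadratic receding-horizon controller
\cite{BGPK,PN}. The standard quantitative bounds have order
$\bar\gamma\ln\bar\gamma$, where $\bar\gamma$ bounds the ratio of optimal
cost to stage cost \cite{GPSW,KZG}. For games, stability has been obtained
from potential structure or dissipativity \cite{Hall22,Hall25}. Salizzoni
et al.\ \cite{SHNK} prove it for sufficiently long horizons under spectral
conditions, with a threshold that depends on the game and is not known in
advance. Couthures et al.\ \cite{CBH} compute worst-case finite-horizon
transients over norm-bounded classes of plants.

In opinion control, the network may be known while the number of players,
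their targets, and their penalties are not. This suggests three questions.
On which networks can foresight guarantee stability against all players?
Which property of the network sets the required horizon? How does that
horizon grow with the population? The results above do not settle them.
Uniformly over players, $\bar\gamma$ is infinite on every DeGroot network,
and it can have order $n/\theta$ for $n$ agents of stubbornness $\theta$.

\subsection{Contributions of the Present Work}

All results concern unconstrained actions and exactly computed open-loop
equilibria. As in \cite{GB}, influence directions may have mixed signs.
\begin{enumerate}
\item \textbf{The required horizon of every network.}
An index $\kappa$, computed from one symmetric matrix inequality,
determines the horizon that works for all stabilizable influence matrices.
It does so within a squared logarithm, and within a constant factor for
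networks of bounded rank. On bipartite networks, the lower bound needs
only nonnegative influence.

\item \textbf{Sharpness.}
On a family of acyclic networks, one player with signed influence
destabilizes a horizon of order $\kappa\ln^2\kappa$.

\item \textbf{A dichotomy for DeGroot networks.}
Either one step of foresight suffices against all players, or no finite
number of steps does.

\item \textbf{A square-root law.}
For $n\geq2$ and stubbornness at least $\theta\in(0,1/2]$, the worst-case
horizon has order $\sqrt n/\theta$, with no logarithmic factor. The
cost-ratio bounds give order $(n/\theta)\ln(n/\theta)$.
\end{enumerate}

\section{Preliminaries}

\subsection{Notation and Conventions}

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for
the Frobenius norm, and $\rho$ for the spectral radius. A star denotes
conjugate transpose. The order $\succeq$ is semidefinite, and $\geq$ is
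entrywise. Constants in $O(\cdot)$ are absolute.

\subsection{Controlled Friedkin--Johnsen Model}

An \emph{FJ matrix} is $A=(I-\Theta)W$, where $W\in\mathbb R^{n\times n}$
is row-stochastic and $\Theta=\diag(\theta_i)$ with $\theta_i\in[0,1]$.
The DeGroot model is the case $\Theta=0$. There are $p$ players, with
influence matrix $B=[\,b_1\ \cdots\ b_p\,]\in\mathbb R^{n\times p}$ and
penalties $\Gamma=\diag(\gamma_m)\succ0$. Opinions obey
\[
 x(k+1)=Ax(k)+d+Bu(k),\qquad d=\Theta x(0).
\]
Put $C:=B\Gamma^{-1}B^\top$. Since $\rho(A)\leq1$, the pair $(A,B)$ is
stabilizable exactly when no $w\neq0$ satisfies $B^\top w=0$ and
$A^\top w=zw$ with $|z|=1$. This is necessary for any feedback to
stabilize the network, and it is automatic when $\rho(A)<1$.

\subsection{The $N$-Step Game}

From $x_0=x(k)$, the players predict $x_j=Ax_{j-1}+d+Bu_j$. Player $m$ has
a goal $g_m\in\mathbb R^n$ and chooses
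$u_{1,m},\ldots,u_{N,m}\in\mathbb R$ to minimize
\[
 J_m=\sum_{j=1}^N\bigl(\|x_j-g_m\|^2+\gamma_mu_{j,m}^2\bigr).
\]
The first action $u_1$ of the Nash equilibrium is applied, and the game is
played again at time $k+1$. The case $N=1$ is the exact-equilibrium
feedback of \cite{GB}.

\section{Potential Structure and Resolvent Form}

The potential argument of \cite{GB} carries over to every horizon.

\begin{lemma}[Closed loop of the $N$-step game]\label{lem:game}
The game is an exact potential game \cite{MS} with a unique Nash
equilibrium. The closed loop is affine, with transition matrix
\[
 F_N=(I+CP_N)^{-1}A,
\]
where $P_1=I$ and $P_{j+1}=I+A^\top P_j(I+CP_j)^{-1}A$.
\end{lemma}

\begin{proof}
Let $x_j^{(m)}=\sum_{i\leq j}A^{j-i}b_mu_{i,m}$ and
\[
 \Phi=\sum_{j=1}^N\Bigl(\|x_j\|^2+u_j^\top\Gamma u_j
       -2\sum_mg_m^\top x_j^{(m)}\Bigr).
\]
The difference $J_m-\Phi$ does not depend on the plan of player $m$, and
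$\Phi$ is a strictly convex quadratic. Its minimizer is therefore the only
equilibrium. The data $d$ and $g_m$ shift this minimizer by a vector
independent of $x_0$. When they vanish, dynamic programming gives the
stated recursion.
\end{proof}

We analyze $F_N$ through an \emph{adjoint problem} with state $w_k$, free
input $e_k\in\mathbb C^n$, and stage cost $c_k$:
\begin{equation}\label{eq:adjoint}
 w_k=A^\top w_{k-1}+e_k,\qquad c_k=\|e_k\|^2+w_k^*Cw_k.
\end{equation}
Let $U_j(w)$ be the least cost of $j$ steps from $w$, with $U_0=0$. Define
the real symmetric matrix $\Pi_j$ by
\begin{equation}\label{eq:Pi}
 w^*\Pi_jw=w^*Cw+U_{j-1}(w),
\end{equation}
and put $\Sigma_j=\Pi_j(I+\Pi_j)^{-1}$. Completing the square gives
\[
 U_j(w)=w^*A\Sigma_jA^\top w,\qquad \Pi_{j+1}=C+A\Sigma_jA^\top.
\]
If step $k$ is the first of $j$ remaining steps, it is optimal exactly when
\begin{equation}\label{eq:opt}
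 e_k=-\Pi_jw_k.
\end{equation}
The values $U_j(w)$ increase with $j$ and are at most $\|A^\top w\|^2$.
Hence the limits $U_\infty$ and $\Pi_\infty$ exist.

\begin{lemma}[Resolvent form at every horizon]\label{lem:dual}
The matrices $F_N$ and $\widehat F_N:=(I+\Pi_N)^{-1}A^\top$ have the same
characteristic polynomial.
\end{lemma}

\begin{proof}
Set $d=0$ and $g_m=0$, and let $\Psi_N$ map $x_0$ to the planned state
$x_N$. Dynamic programming gives $\Psi_N=\Psi_{N-1}F_N$, with $\Psi_0=I$.
The optimality conditions are
\[
 x_j=Ax_{j-1}-C\psi_j,\quad \psi_j=x_j+A^\top\psi_{j+1},\quad
 \psi_{N+1}=0.
\]
Let $\hat x_0=x_0$ and $\hat x_j=(I+\Pi_j)^{-1}A\hat x_{j-1}$. Forward
induction yields
\[
 x_j+\Pi_j\psi_j=A\hat x_{j-1},\qquad
 x_j=\hat x_j-\Sigma_jA^\top\psi_{j+1}.
\]
Thus $x_N=\hat x_N$ for every horizon, and so
\[
 \Psi_{N-1}F_N=(I+\Pi_N)^{-1}A\Psi_{N-1}.
\]
If $A$ is invertible, so is $\Psi_{N-1}$. Then $F_N$ is similar to
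$(I+\Pi_N)^{-1}A$, which is similar to $\widehat F_N^\top$. This argument
applies to all invertible real matrices, and continuity gives the rest.
\end{proof}

Lemma~\ref{lem:dual} is a form of the classical duality between control
and filtering; compare the forward and backward equations of \cite{LKF}.
Spectrally, foresight only replaces $C$ by $\Pi_N$ in the one-step formula
$(I+C)^{-1}A$ of \cite{GB}.

\section{Horizon and Closed-Loop Stability}

\subsection{The Look-Ahead Index}

\begin{definition}[Universal horizon]
A horizon $N$ is \emph{universal} for $A$ if $\rho(F_N)<1$ for every $p$,
every real $B$ with $(A,B)$ stabilizable, and every diagonal
$\Gamma\succ0$. Let $N^\star(A)$ be the least $N_0$ such that all
$N\geq N_0$ are universal, or $\infty$ if there is none.
\end{definition}

\begin{definition}[Look-ahead index]
The index $\kappa(A)$ is the least $\kappa\geq1$ such that
\begin{equation}\label{eq:index}
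 w^\top e+(\kappa-1)\|e\|^2\geq0,\qquad e=(I-A^\top)w,
\end{equation}
for all $w\in\mathbb R^n$, or $\infty$ if there is none.
\end{definition}

Thus $\kappa(A)=1$ exactly when $A+A^\top\preceq2I$. If $\rho(A)<1$, let
$T=A+A^2+\cdots$ be the cumulative influence matrix. Then
$w=e+T^\top e$, and
\begin{equation}\label{eq:formula}
 \kappa(A)=\max\bigl\{1,\,-\tfrac12\lambda_{\min}(T+T^\top)\bigr\}.
\end{equation}
The index measures how strongly the cumulative response of the network to
an intervention can oppose that intervention.

\subsection{Universal Horizons}

\begin{theorem}[The index determines the horizon]\label{thm:main}
Let $A$ be an FJ matrix, $\kappa=\kappa(A)$, and $r=\rank(A)$.
\begin{enumerate}
\item If $N<\kappa$, there are $n$ players with invertible $B$ for which
$\rho(F_N)>1$. If the graph of $A$ is bipartite, one can take $B\geq0$.
\item If $\kappa=1$, every horizon is universal.
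\item If $1<\kappa<\infty$, every horizon
\begin{equation}\label{eq:upper}
 N\geq150\,\kappa\log_2^2\bigl(4\min\{\kappa,r\}\bigr)
\end{equation}
is universal.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements 2 and 3 are proved in Appendix~\ref{app:upper}. For statement
1, choose a unit vector $w$ such that $e=(I-A^\top)w$ satisfies
\begin{equation}\label{eq:violate}
 (N-1)\|e\|^2<-w^\top e=w^\top Aw-1.
\end{equation}
Let the columns of $B_0$ be a basis of $w^\perp$, and choose $b_n$ so that
$B=[\,B_0\ b_n\,]$ is invertible. Give the first $n-1$ players the penalty
$1/t$ and the last one the penalty $t$. Then
$\Pi_N=tB_0B_0^\top+R_t$, where $R_t\succeq0$ stays bounded as
$t\to\infty$. Pass to a subsequence on which $R_t\to R$.

Holding the adjoint state at $w$ gives
\[
 w^\top\Pi_Nw\leq(N-1)\|e\|^2+Nw^\top Cw.
\]
Since $w^\top Cw\to0$, we get $w^\top Rw\leq(N-1)\|e\|^2$. A Schur
complement with respect to $w^\perp$ shows that
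\[
 \widehat F_N\longrightarrow\frac{ww^\top A^\top}{1+w^\top Rw}.
\]
This limit has the eigenvalue $w^\top Aw/(1+w^\top Rw)$, which exceeds one
by \eqref{eq:violate}. Hence $\rho(F_N)>1$ for some finite $t$.

For the bipartite claim, we first show that $w$ can be taken positive. For
$L>0$,
\begin{equation}\label{eq:square}
 \|e+w/L\|^2-\|w/L\|^2=\tfrac2L\bigl(\re w^*e+\tfrac L2\|e\|^2\bigr).
\end{equation}
By \eqref{eq:violate}, the right side is negative for some $L>2(N-1)$. The
nonnegative matrix $((1+1/L)I-A^\top)^{-1}$ therefore has norm greater
than $L$. It attains its norm at a nonnegative vector. By
\eqref{eq:square}, the normalized image of that vector satisfies
\eqref{eq:violate}, and a small perturbation makes it positive.

Let $\Omega\neq\pm I$ be a diagonal sign matrix with $\Omega A\Omega=-A$.
Replacing $B$ by $\Omega B$ replaces $\widehat F_N$ by
$-\Omega\widehat F_N\Omega$. Since $\Omega w$ has entries of both signs,
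$(\Omega w)^\perp$ contains a positive vector and thus has a positive
basis. Take this basis as $\Omega B_0$, and take a coordinate vector as
$\Omega b_n$.
\end{proof}

For bounded rank, the two bounds agree within a constant factor. In
general, the upper bound has the correct order as a function of $\kappa$.

\begin{theorem}[The squared logarithm is necessary]\label{thm:log}
There are a constant $c_0>0$ and a sequence of nilpotent FJ matrices with
$\kappa=\kappa(A)\to\infty$ such that, for each of them, a single player
with signed influence produces $\rho(F_N)>1$ at some horizon
$N\geq c_0\kappa\ln^2\kappa$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:log}.
\end{proof}

\begin{remark}[Planners and general plants]
A planner who minimizes $\sum_mJ_m$ has the same transition matrix with
$\Gamma/p$ in place of $\Gamma$, so Theorem~\ref{thm:main} also applies to
centralized control. The proof of statements 2 and 3 uses $A\geq0$ only to
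obtain \eqref{eq:passive} below. They hold for every real $A$ with
$\rho(A)\leq1$ that satisfies \eqref{eq:passive}. This is the class
$\mathcal C_{2\kappa}$ of Sz.-Nagy and Foias \cite[Sec.~I.11]{SNF}.
\end{remark}

\subsection{DeGroot and Stubborn Networks}

\begin{corollary}[DeGroot dichotomy]\label{cor:degroot}
If $W$ is doubly stochastic, every horizon is universal for every
$\Theta$. If $\Theta=0$ and $W$ is not doubly stochastic, then for every
$N$ there are an invertible $B$ and a diagonal $\Gamma\succ0$ with
$\rho(F_N)>1$.
\end{corollary}

\begin{proof}
In the first case $\|A\|\leq1$, so $\kappa(A)=1$. Now let $A=W$ and
suppose that $\kappa(A)<\infty$. The semidefinite form \eqref{eq:index}
vanishes at each $\pi\in\ker(I-W^\top)$. Its symmetric matrix therefore
annihilates $\pi$, which gives $(I-W)\pi=0$. The kernels of $I-W^\top$ and
$I-W$ have equal dimension, so they coincide, and
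$W^\top\mathbf1=\mathbf1$. Thus $\kappa(A)=\infty$ in the second case, and
Theorem~\ref{thm:main} applies.
\end{proof}

\begin{theorem}[Square-root law]\label{thm:sqrt}
There is an absolute constant $c_1$ such that, for all $n\geq2$ and
$0<\theta<1$,
\[
 \frac{(1-\theta)(\sqrt n-1)}{2\theta}
 \leq\sup_AN^\star(A)\leq c_1\frac{\sqrt n}{\theta}.
\]
The supremum is over FJ networks with $n$ agents and
$\min_i\theta_i\geq\theta$.
\end{theorem}

\begin{proof}
Take the star $W=\mathbf1[\,1\ 0\ \cdots\ 0\,]$ and $\Theta=\theta I$.
Then $T=(1-\theta)W/\theta$ and $\lambda_{\min}(W+W^\top)=1-\sqrt n$. The
lower bound follows from \eqref{eq:formula} and Theorem~\ref{thm:main}.
The upper bound is proved in Appendix~\ref{app:sqrt}.
\end{proof}

\section{Examples}

\subsection{Equal Spectra and Different Horizons}

Take $n=101^2$ and $\Theta=0.1I$. The star and the uniform network
$W=\mathbf1\mathbf1^\top/n$ have similar matrices $A$. On the uniform
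network, every horizon is universal. The star has $\kappa=450$, so each of
the horizons $1,\ldots,449$ can be destabilized.

For any star with $\Theta=\theta I$, a unit deviation of the leader has
uncontrolled cost $n(1-\theta)^2/(\theta(2-\theta))$. This is why
cost-ratio bounds that are uniform in the players scale at least like
$n/\theta$ for $\theta\leq1/2$.

\subsection{Nonnegative Influence}

Modify the star so that its leader copies agent 2, and let $n\geq4$. The
graph is bipartite, and $W^3=W$. With $a=1-\theta$, we have
$T=(aW+a^2W^2)/(1-a^2)$. Testing \eqref{eq:formula} on the vector
$(1,0,-\mathbf1^\top/\sqrt{n-2})^\top$ gives
\[
 \kappa(A)\geq\frac{a(\sqrt{n-2}-a)}{2(1-a^2)}
 \geq\frac{(1-\theta)(\sqrt{n-2}-1)}{4\theta}.
\]
The square-root law therefore persists when only $B\geq0$ is allowed.

The period-two network of \cite{GB} has rows $(0,0,1)$, $(0,0,1)$, and
$(0.9,0.1,0)$. It is bipartite and not doubly stochastic, so
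$\kappa=\infty$. For every horizon, some players with nonnegative
influence destabilize it.

\section{Conclusion}

Under unconstrained open-loop Nash play, the foresight needed against all
stabilizable sets of players lies between $\kappa$ and
$O(\kappa\log^2(4\kappa))$, and both orders occur. Without stubbornness,
longer horizons do not enlarge the class of networks that are stable
against all such players. With stubbornness $\theta\leq1/2$, the worst
case has order $\sqrt n/\theta$. Constrained actions, Markov-perfect
equilibria, and the lower bound for $B\geq0$ on a given nonbipartite
network are not treated here.

\appendices
\section{Proof of the Upper Bounds in Theorem~\ref{thm:main}}
\label{app:upper}

In the three lemmas below, $A$ is an FJ matrix, $\kappa$ is any finite
number with $\kappa\geq\kappa(A)$, and $\nu=\kappa-1$. A closed-loop mode
on the unit circle yields a rotating adjoint trajectory that is optimal
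for one step and clearly suboptimal over $2\kappa$ steps. We show that,
for long horizons, suboptimality cannot build up that quickly.

\begin{lemma}[Passivity]\label{lem:passive}
For $|\zeta|\leq1$ and $w\in\mathbb C^n$,
\begin{equation}\label{eq:passive}
 \re w^*e+\nu\|e\|^2\geq0,\qquad e=(I-\zeta A^\top)w.
\end{equation}
In particular, $\kappa(sA)\leq\kappa$ for $0\leq s\leq1$. Every real
$\ell$-step trajectory of \eqref{eq:adjoint} from the zero state satisfies
\begin{equation}\label{eq:time}
 -\nu\sum_k\|e_k\|^2\leq\sum_kw_k^\top e_k
 \leq3(\ell+2\kappa)\sum_k\|e_k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $L>2\nu$. By \eqref{eq:square}, inequality \eqref{eq:passive} with
$L/2$ in place of $\nu$ is equivalent to
\begin{equation}\label{eq:resolvent}
 \bigl\|\bigl((1+1/L)I-\zeta A^\top\bigr)^{-1}\bigr\|\leq L.
\end{equation}
This holds at $\zeta=1$ by \eqref{eq:index}. Since $A\geq0$, the Neumann
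series at any $|\zeta|\leq1$ is dominated entrywise in modulus by the
series at $\zeta=1$. Thus \eqref{eq:resolvent} holds on the disk, and
$L\downarrow2\nu$ proves \eqref{eq:passive}.

For the lower bound in \eqref{eq:time}, extend the input by zero, apply
Parseval's identity and \eqref{eq:passive} to the stable matrix $sA$, and
let $s\uparrow1$. For the upper bound, take $L=\ell+2\nu$ and multiply
inputs and states by $(1+1/L)^{-k}$. By \eqref{eq:resolvent}, the weighted
system has gain at most $L+1$. The unweighted gain over $\ell$ steps is
then at most $(1+1/L)^\ell(L+1)\leq3(\ell+2\kappa)$. Cauchy--Schwarz
finishes the proof.
\end{proof}

For $\tau\leq\infty$, let $H_{\ell,\tau}\succ0$ be the matrix of the
quadratic form
\[
 (e_1,\ldots,e_\ell)\longmapsto\sum_{k=1}^\ell c_k+U_\tau(w_\ell),
 \qquad w_0=0.
\]
It increases with $\tau$, and $H_{\ell,\infty}-H_{\ell,\tau}$ has rank at
most $\rank(A)$. Define
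\begin{align*}
 \eta(\ell,\tau)&=\ln\lambda_{\max}(H_{\ell,\tau}^{-1}H_{\ell,\infty}),\\
 D(t)&=\ln\det(H_{t,t}^{-1}H_{t,\infty}).
\end{align*}

\begin{lemma}[Loss from truncating the horizon]\label{lem:forget}
For positive integers $\ell$, $\tau$, and $t$,
\begin{align}
 \eta(\ell,\tau)&\leq\ln\Bigl(1+32\,\frac{\ell+\kappa}{\tau}\Bigr)
 \quad\text{if }\tau\geq8\kappa,\label{eq:eta1}\\
 \eta(\ell,2t)&\leq\frac{\ell}{t}\,D(t).\label{eq:eta2}
\end{align}
\end{lemma}

\begin{proof}
Shift time so that $w_{-\ell}=0$. Prescribe real inputs
$\mathbf e=(e_{1-\ell},\ldots,e_0)$, and continue optimally for
$k=1,\ldots,\tau$. Let $\mathcal E$ be the total cost, viewed as a
quadratic form in the state sequence. Then
$\mathcal E(w)=\mathbf e^\top H_{\ell,\tau}\mathbf e$. By \eqref{eq:opt},
\[
 s_k:=w_k^\top A^\top w_{k-1}=\|w_k\|^2-w_k^\top e_k\geq\|w_k\|^2
 \quad(k\geq1).
\]

Let $\phi_k$ be scalars that vanish for $k\leq0$. By optimality, $w$ is
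$\mathcal E$-orthogonal to $\phi w$ and to $\phi^2w$. Expanding each stage
gives a discrete form of the IMS localization formula \cite{CFKS}:
\[
 \mathcal E(\phi w)-\mathcal E(w,\phi^2w)
 =\sum_{k=1}^\tau(\phi_k-\phi_{k-1})^2s_k=:Z(\phi).
\]
Hence $\mathcal E((1-\phi)w)=\mathcal E(w)+Z(\phi)$. If $\phi_\tau=1$, the
sequence $(1-\phi)w$ ends at zero and can be continued at no cost.
Therefore
\begin{equation}\label{eq:cutoff}
 \mathbf e^\top(H_{\ell,\infty}-H_{\ell,\tau})\mathbf e\leq Z(\phi).
\end{equation}

Take $\phi_k=k/\tau$ for $k\geq0$, so that $Z=\tau^{-2}\sum_ks_k$. Put
$\chi=1-\phi/2$, and consider the state sequence $\chi w$. Its input
energy is at most $\mathcal E(\chi w)=\mathcal E(w)+Z/4$. For $k\geq1$,
the product of its state and input is
\[
 \chi_k\bigl(\chi_k\|w_k\|^2-\chi_{k-1}s_k\bigr)\leq-\frac{s_k}{4\tau}.
\]
Apply the lower bound of \eqref{eq:time} to the whole sequence and the
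upper bound to its first $\ell$ steps. This gives
\[
 \tau Z/4\leq3(\ell+2\kappa)\mathcal E(w)+\kappa\bigl(\mathcal E(w)+Z/4\bigr).
\]
For $\tau\geq8\kappa$, it follows that
$Z\leq32(\ell+\kappa)\mathcal E(w)/\tau$. With \eqref{eq:cutoff}, this
proves \eqref{eq:eta1}.

Completing squares backward in time is a unit triangular change of the
input variables, so
\[
 \det H_{\ell,\tau}=\prod_{j=\tau+1}^{\tau+\ell}\det(I+\Pi_j).
\]
The numbers $\Delta_j=\ln\det(I+\Pi_\infty)-\ln\det(I+\Pi_j)$ are
nonnegative and nonincreasing. All eigenvalues of
$H_{\ell,\tau}^{-1}H_{\ell,\infty}$ are at least one. Thus
\[
 \eta(\ell,2t)\leq\sum_{j=2t+1}^{2t+\ell}\Delta_j
 \leq\frac\ell t\sum_{j=t+1}^{2t}\Delta_j=\frac\ell tD(t).\qedhere
\]
\end{proof}

The next lemma sums over dyadic scales, as in classical estimates for
triangular truncation \cite{KP}. Let $\bar\ell$ be the power of two with
$2\kappa\leq\bar\ell<4\kappa$.

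\begin{lemma}[Dyadic stability criterion]\label{lem:chain}
Let $(A,B)$ be stabilizable. Suppose that $\kappa=1$, or that
$N\geq\tau+\bar\ell$ and
\begin{equation}\label{eq:criterion}
 \sum_{\ell=1,2,4,\ldots,\bar\ell/2}\sqrt{\eta(\ell,\tau)}<1
\end{equation}
holds for each system $(sA,B,\Gamma)$, $0\leq s\leq1$. Then $\rho(F_N)<1$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:claim}
 \widehat F_Nw=zw,\ |z|=1\ \Longrightarrow\ A^\top w=zw,\ B^\top w=0.
\end{equation}
Put $e=(I-\bar zA^\top)w=-\Pi_Nw$. The rotating trajectory $w_k=z^kw$ has
inputs $z^ke$ and constant stage cost $c=\|e\|^2+w^*Cw$. We must prove
that $c=0$. By \eqref{eq:passive}, $w^*\Pi_Nw\leq\nu\|e\|^2$. If
$\kappa=1$, then $\Pi_Nw=0$, and $C\preceq\Pi_N$ gives $c=0$.

In the other case, suppose that $c>0$. The first rotating step is optimal
by \eqref{eq:opt}, so
\[
 U_N(w)=c+U_{N-1}(w)=\|e\|^2+w^*\Pi_Nw\leq\kappa c.
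\]
The excess cost of rotating for $\ell$ steps is
\[
 Y_\ell=\ell c+U_{N-\ell}(w)-U_N(w)\geq0.
\]
Put $y_\ell=\sqrt{Y_\ell/(\ell c)}$. Then
\begin{equation}\label{eq:ends}
 y_1=0,\qquad y_{\bar\ell}^2\geq1-\kappa/\bar\ell\geq1/2.
\end{equation}

Fix $\ell\leq\bar\ell/2$, and write $\eta=\eta(\ell,\tau)$ and
$1+\delta=\exp\eta$. From the initial state $w$, consider two quadratic
functions of the first $\ell$ inputs:
\[
 f=\sum_{k=1}^\ell c_k+U_{N-2\ell}(w_\ell),\qquad
 \tilde f=\sum_{k=1}^\ell c_k+U_{N-\ell}(w_\ell).
\]
Their quadratic parts $H$ and $\widetilde H$ satisfy
$H\preceq\widetilde H\preceq(1+\delta)H$, because $N-2\ell\geq\tau$. Their
minima are $U_{N-\ell}(w)$ and $U_N(w)$. Let $g$ and $\tilde g$ be half
their gradients at the rotating input. Subtracting the minima from the
values at that input gives
\begin{align*}
 \tilde g^*\widetilde H^{-1}\tilde g&=Y_\ell,\\
 g^*H^{-1}g&=\ell c+U_{N-2\ell}(w)-U_{N-\ell}(w)=:X.
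\end{align*}
Note that $0\leq X\leq\ell c$ and $Y_{2\ell}=Y_\ell+X$.

The difference $\tilde f-f$ is a semidefinite form in $w_\ell$. Its value
at the rotating input is $\ell c-X$, and its quadratic part is at most
$\delta H$. Cauchy--Schwarz therefore yields
$(\tilde g-g)^*H^{-1}(\tilde g-g)\leq\delta(\ell c-X)$. By the triangle
inequality,
\[
 \sqrt X\leq\sqrt{(1+\delta)Y_\ell}+\sqrt{\delta(\ell c-X)}.
\]
Write $X=\ell c\sin^2\beta$ and $\delta=\tan^2\varphi$, with
$\beta,\varphi\in[0,\pi/2]$. The inequality becomes
$\sin(\beta-\varphi)\leq y_\ell$. Since
$\sin^2\varphi=1-\exp(-\eta)\leq\eta$, we get
$\sin\beta\leq y_\ell+\sqrt\eta$. Consequently
\[
 y_{2\ell}^2=\tfrac12\bigl(y_\ell^2+\sin^2\beta\bigr)
 \leq\bigl(y_\ell+\sqrt{\eta/2}\bigr)^2.
\]
Summing over dyadic $\ell$ and using \eqref{eq:criterion} gives
$y_{\bar\ell}<1/\sqrt2$. This contradicts \eqref{eq:ends} and proves
\eqref{eq:claim}.

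The same argument applies to every $sA$. The conclusion of
\eqref{eq:claim} forces $w=0$: for $s<1$ because $\rho(sA)<1$, and for
$s=1$ by stabilizability. So no eigenvalue of $\widehat F_N$ meets the
unit circle as $s$ runs from $0$ to $1$. This matrix depends continuously
on $s$ and vanishes at $s=0$. Lemma~\ref{lem:dual} now gives
$\rho(F_N)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, statements 2 and 3]
Statement 2 is contained in Lemma~\ref{lem:chain}. For statement 3, put
$\mu=\min\{\kappa,r\}\geq1$, $t=\lfloor N/3\rfloor$, and $\tau=2t$. By
\eqref{eq:upper},
\[
 t>48\kappa\log_2^2(4\mu)\geq8\kappa,\qquad N\geq\tau+\bar\ell.
\]
The following estimates hold for every $sA$. By \eqref{eq:eta1} and the
rank bound, $D(t)\leq r\ln37<4r$. For
$\ell=2^{-j-1}\bar\ell<2^{1-j}\kappa$ with $j\geq0$,
Lemma~\ref{lem:forget} gives
\[
 \eta(\ell,2t)\leq\frac{48\kappa}{t}\min\Bigl\{1,\frac{r2^{-j}}6\Bigr\}.
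\]
Consider the sum of the square roots of these minima. It has fewer than
$\log_2(4\kappa)$ terms, each at most one. The terms with
$j\geq\lfloor\log_2r\rfloor$ total at most
$3^{-1/2}/(1-2^{-1/2})<2$, so the sum is also at most $\log_2(4r)$. The
left side of \eqref{eq:criterion} is thus at most
$\sqrt{48\kappa/t}\,\log_2(4\mu)<1$, and Lemma~\ref{lem:chain} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

The construction uses Fej\'er's bounded trigonometric polynomials with
logarithmically large partial sums \cite{Zyg}. For a large integer $\ell$,
set
\[
 N=\ell^2,\quad \Lambda=\sum_{j=1}^\ell\frac1j,\quad
 \epsilon=\frac\pi\Lambda,\quad h=\lceil16\epsilon^2N\rceil.
\]

\emph{The network.}
Take two directed paths, each with nodes $0,\ldots,N+2\ell$. On each path,
node $j$ copies node $j+1$, and the last node is fully stubborn. Add $h$
leaves that copy node $0$ of the first path. No other node is stubborn, and
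$A$ is nilpotent.

For any $w$, the vector $e=(I-A^\top)w$ agrees with $w$ on the leaves.
Hence $\|A^\top w\|^2\leq\|w\|^2+(h-1)\|e\|^2$, and
\[
 2w^\top e=\|w\|^2-\|A^\top w\|^2+\|e\|^2\geq(2-h)\|e\|^2.
\]
Thus $\kappa\leq h/2$. Since $h=O(N/\ln^2N)$, we have
$N\geq c_0\kappa\ln^2\kappa$. It remains to prove instability for all
large $\ell$; Theorem~\ref{thm:main} then forces $\kappa\to\infty$.

\emph{The player.}
Let $\gamma=1$, and let $b$ vanish on the leaves. On the first path, its
nonzero entries are
\[
 q_{N-1+j}=-\frac1{4j},\qquad0<|j|\leq\ell.
\]
The classical bound $|\sum_{j\leq\ell}\sin(j\omega)/j|\leq2$ shows that
$Q(\zeta)=\sum_jq_j\zeta^j$ has modulus at most one on the unit circle.
Also $Q(1)=0$. By the Fej\'er--Riesz theorem, $1-|Q|^2$ is the squared
modulus on the circle of a real polynomial of degree at most $2\ell$. Use
its coefficients as the entries of $b$ at nodes $N,\ldots,N+2\ell$ of the
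second path, and set the other entries to zero. Let $A_0$ be the block of
$A$ on the two paths, and restrict $b$ accordingly. The two
autocorrelations add to a unit impulse:
\begin{equation}\label{eq:white}
 \|b\|=1,\qquad b^\top A_0^jb=0\quad(j\geq1).
\end{equation}

\emph{The plan.}
Set $d$ and the goal to zero, which does not change $F_N$. Start from
$x_0=(I-A)^{-1}b$, the state produced by $u_k=1$ for all $k\leq0$. Let
$u_1$ be the first optimal action. Since $\det(I-A)=1$, the matrix
determinant lemma gives
\[
 \det(I-F_N)=1-u_1.
\]
If $u_1>1$, then $F_N$ has a real eigenvalue greater than one.

Let $y_k$ and $\tilde y_k$ be the states of the two nodes numbered $0$.
By \eqref{eq:white}, step $k$ changes the squared norm of the path states
by $u_k^2-y_{k-1}^2-\tilde y_{k-1}^2$. The leaves cost $hy_{k-1}^2$ at
step $k$. For $k<N$, the value $\tilde y_k$ does not depend on the plan.
Up to a constant, the cost is therefore
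\[
 \sum_{k=1}^N(N+2-k)u_k^2+\sum_{j=1}^N(h-j)y_{N-j}^2.
\]
Let $\alpha_j=1/j$ for $j\leq\ell$ and $\alpha_j=0$ for $j>\ell$. Put
$K=(\alpha_{i+j-1})_{i,j=1}^\ell$ and $v=(1-u_i)_{i=1}^\ell$. Since
$y_k=\sum_jq_ju_{k-j}$ and $Q(1)=0$, we have $y_{N-j}=-(Kv)_j/4$ for
$1\leq j\leq\ell$, and $y_{N-j}=0$ for $j>\ell$. The optimality condition
is
\[
 (D_1+KD_2K)v=D_1\mathbf1,
\]
where $D_1=\diag((N+2-j)/N)$ and $D_2=\diag((h-j)/(16N))$. These matrices
are within $1/\ell$ of $I$ and $\epsilon^2I$, and $\|K\|_F^2=\Lambda$.
Hence
\begin{equation}\label{eq:v}
 \bigl\|v-(I+\epsilon^2K^2)^{-1}\mathbf1\bigr\|=O(\Lambda/\sqrt\ell).
\end{equation}

\emph{A determinant identity.}
Let $K'=(\alpha_{i+j})_{i,j=1}^{\ell-1}$. Whenever $I-sK$ is invertible,
\begin{equation}\label{eq:det}
 \bigl[(I-sK)^{-1}\mathbf1\bigr]_1=\frac{\det(I+sK')}{\det(I-sK)}.
\end{equation}
To see this, use Cramer's rule, replacing the first column of $I-sK$ by
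$\mathbf1$. Take differences of consecutive rows and expand along that
column. The remaining matrix has entries
\[
 (\delta_{ij}+s\alpha_{i+j})-(\delta_{i,j+1}+s\alpha_{i+j+1}),
 \qquad1\leq i,j<\ell.
\]
The second bracket vanishes for $j=\ell-1$. This matrix thus arises from
$I+sK'$ by column subtractions, which proves \eqref{eq:det}.

Take $s=\mathrm i\epsilon$. We have $\tr K+\tr K'=\Lambda$,
$\|K'\|_F^2\leq\|K\|_F^2=\Lambda$, and $\epsilon^2\Lambda\to0$. Expanding
the logarithms of the determinants shows that \eqref{eq:det} equals
\[
 \exp\bigl(\mathrm i\epsilon\Lambda+O(\epsilon^2\Lambda)\bigr)
 \longrightarrow-1.
\]
The real part of $(I-\mathrm i\epsilon K)^{-1}$ is
$(I+\epsilon^2K^2)^{-1}$. By \eqref{eq:v}, $1-u_1=v_1\to-1$, so $F_N$ is
unstable for all large $\ell$.\hfill$\square$

\section{Proof of the Upper Bound in Theorem~\ref{thm:sqrt}}
\label{app:sqrt}

Put $M=\sqrt n/\theta$. The rows of $A^j$ are nonnegative with sums at
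most $(1-\theta)^j$, so
\begin{equation}\label{eq:frob}
 \|A^j\|_F\leq\sqrt n\,(1-\theta)^j.
\end{equation}
The same bound holds for every $sA$ with $0\leq s\leq1$. By
\eqref{eq:formula}, $\kappa(A)\leq M$. We will deduce from \eqref{eq:frob}
that
\begin{equation}\label{eq:D}
 D(t)=O(1)\qquad\text{for }t\geq M.
\end{equation}
Granting this, take $\kappa=M$, $t=\lfloor N/3\rfloor$, and $\tau=2t$. By
\eqref{eq:eta2}, the sum in \eqref{eq:criterion} is $O(\sqrt{M/t})$.
Lemma~\ref{lem:chain} then applies as soon as $N$ exceeds a large enough
absolute multiple of $M$.

The proof of \eqref{eq:D} follows the pattern of Nash's decay argument for
heat kernels \cite{Nash}. At most $n$ eigenvalues of
$H_{t,t}^{-1}H_{t,\infty}$ exceed one. Choose $H_{t,t}$-orthonormal real
eigenvectors for the $n$ largest. Use each as the prescribed input on
$1-t\leq k\leq0$, and continue optimally on $1\leq k\leq t$, as in
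Lemma~\ref{lem:forget}. Collect the states and inputs as the columns of
$n\times n$ matrices $X_k$ and $E_k$, with $E_k=0$ for $k\leq-t$.
Orthonormality means that
\[
 \sum_k\bigl(E_k^\top E_k+X_k^\top CX_k\bigr)=I.
\]
For $k\geq1$, \eqref{eq:Pi} and \eqref{eq:opt} give
\[
 V_k:=-X_k^\top E_k
 =X_k^\top CX_k+\sum_{j>k}\bigl(E_j^\top E_j+X_j^\top CX_j\bigr).
\]
Thus $0\preceq V_k\preceq I$. Let $v_k=\tr V_k$, let
$\varepsilon_k=\|E_k\|_F$, and let $\omega_k$ be the sum of the singular
values of $X_k$. Then
\begin{equation}\label{eq:tails}
 \sum_j\varepsilon_j^2\leq n,\qquad\sum_{j>k}\varepsilon_j^2\leq v_k.
\end{equation}

Singular values satisfy
$\sum_i\sigma_i(XY)^q\leq\sum_i\sigma_i(X)^q\sigma_i(Y)^q$ for every $q>0$
\cite[Thm.~3.3.14]{HJ}. With $q=2/3$ and H\"older's inequality, this gives
\begin{equation}\label{eq:nash}
 v_k\leq\sum_i\sigma_i(V_k)^{2/3}\leq(\omega_k\varepsilon_k)^{2/3}.
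\end{equation}
Since $X_k=\sum_{j\geq0}(A^\top)^jE_{k-j}$, the case $q=1$ and
\eqref{eq:frob} give
\[
 \omega_k\leq\sqrt n\sum_{j\geq0}(1-\theta)^j\varepsilon_{k-j}.
\]

Introduce the weights $\xi_k=\max\{k,0\}+1/\theta$, and let
$S=\sum_k\xi_k^4\varepsilon_k^2$. We have
$\xi_k\leq(1+\theta j)\xi_{k-j}$ and
$\sum_{j\geq0}(1+\theta j)^2(1-\theta)^j\leq5/\theta$. Young's convolution
inequality, followed by \eqref{eq:nash} and Cauchy--Schwarz, yields
\begin{equation}\label{eq:young}
 \sum_{k=1}^t\xi_k^4\omega_k^2\leq25M^2S,\qquad
 \sum_{k=1}^t\xi_k^4v_k^{3/2}\leq5MS.
\end{equation}
For $k\geq1$, we have $\xi_k\geq2$ and hence
$\xi_{k+1}^4-\xi_k^4\leq9\xi_k^3$. Summation by parts and \eqref{eq:tails}
give
\[
 S\leq\xi_1^4n+9\sum_{k=1}^t\xi_k^3v_k.
\]
Splitting according to whether $\sqrt{v_k}\geq90M/\xi_k$ shows that
\[
 9\xi_k^3v_k\leq\frac{\xi_k^4v_k^{3/2}}{10M}+9\cdot90^2M^2\xi_k.
\]
By \eqref{eq:young}, the first terms on the right sum to at most $S/2$.
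For $t\geq M$, we also have $\xi_k\leq2t$ and $\xi_1^4n\leq16M^2t^2$.
Therefore $S=O(M^2t^2)$.

Finally, apply \eqref{eq:cutoff} to the $n$ trajectories with
$\phi_k=(k/t)^3$, so that $0\leq\phi_k-\phi_{k-1}\leq3\xi_k^2/t^3$. Their
values $s_k$ add to
$\|X_k\|_F^2+v_k\leq\omega_k^2+\omega_k\varepsilon_k$. Using
$\ln\lambda\leq\lambda-1$ and \eqref{eq:young}, we obtain
\[
 D(t)\leq\frac9{t^6}\sum_{k=1}^t\xi_k^4
 \bigl(\omega_k^2+\omega_k\varepsilon_k\bigr)
 \leq\frac{270M^2S}{t^6}=O\Bigl(\frac{M^4}{t^4}\Bigr).
\]
This proves \eqref{eq:D}.\hfill$\square$

\end{document}
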